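# Demand-Private Coded Caching with Long Keys or Few Random-Oracle Queries: Exact Trade-off for Two Users and Two Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eswar and Ravi characterized demand-private coded caching for two users and two files of arbitrary sizes by eight inequalities, six of which are due to privacy. Their converse needs the secret keys to have negligible length. We determine how far the trade-off improves without this restriction.

First, we find the exact key–memory–rate region for two users and two files, for all file, cache and key sizes. Four of the six privacy bounds disappear once the user with the smaller cache holds a key as long as the smaller file. This can halve the rate. The other two hold for keys of any length, even correlated keys handed out after the demands are known.

Second, we show that these two bounds also survive data-dependent hashing, modelled by a random oracle. For files of order $n$ bits, we obtain the exact region when keys have polynomial length, each decoder makes $o(n/\log n)$ queries, and privacy is statistical. The query bound is sharp when privacy is required only for the decoder's own transcript.

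Finally, for equal file sizes and equal cache sizes, neither resource improves the known two-user trade-off for any number of files, or the known large-cache trade-off for three or more users and files.

## I. Introduction

In the coded caching problem of Maddah-Ali and Niesen [1], a server holding $N$ files fills the caches of $K$ users and later serves all their requests with one broadcast. Decoding such a broadcast usually tells a user what the others have asked for. *Demand-private* coded caching [2], [3], [4] forbids this.

For equal files and equal caches, the optimal private rate was found for $N=K=2$ in [3] and for $K=2$ and every $N$ in [4]. Xu, Cao, Chen and Xu [5] recently found it on two large-cache segments for all $N,K\ge3$. In each case privacy has a positive cost.

For unequal files and caches with $N=K=2$, the non-private problem was solved in [6], and the private problem by Eswar and Ravi [7]. Their region consists of eight bounds (DP1)–(DP8), of which (DP1)–(DP6) come from privacy.

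The schemes of [3], [4], [7] give each user a secret key that is not charged to its cache. In [4] the key is assumed to be of negligible size. The model of [7] allows any finite key alphabet, but its converse bounds the entropy of the cache *together with the key* by the cache size. Hence that converse also needs negligible keys.

This restriction matters. Take two unit files, let user 0 have no cache, and let user 1 store both files. Bound (DP1) requires rate 2. Yet sending user 0's file under a one-time pad is perfectly private and has rate 1.

In practice, long pads are cheap, because a stream cipher generates them from a short seed. Encrypted unicast was already discussed in [2], [3], while works such as [8], [9], [10] charge keys to the cache. We ask which of the bounds of [7] remain when keys are supplied separately and hash functions are available.

Theorem 1 gives the exact region for $N=K=2$ with arbitrary file, cache and key sizes. The region of [7] is its zero-key section. Bounds (DP1), (DP2), (DP5) and (DP6) each acquire a key term, whereas (DP3) and (DP4) are unaffected.

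Keys are independent of the files, so Theorem 1 does not cover a decoder that hashes its cache or derives a pad from the broadcast. Theorem 2 treats such schemes in the random-oracle model. With $o(n/\log n)$ decoder queries, the region is exactly the one for unlimited keys.

The usual converse technique equates the distributions of a user's observation under two demand vectors. It fails here, because the distributions can be far apart once the oracle is fixed. We use instead a statistic that the user computes from its own transcript, and show that it bounds two entropies conditioned on the whole oracle. Theorem 3 uses the same tool to extend the converses of [4] and [5] to both models.

The closest cryptographic result that we know of is the black-box impossibility of lossy functions, due to Fischlin and Rohrbach [11]. Our proof borrows the notion of frequently asked queries from Impagliazzo and Rudich [12], and the counting of disjoint occurrences from Erdős and Tetali [13].

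Section II defines the two models and Section III states the results. Sections IV and V prove Theorems 1 and 2, and Section VI discusses them. The remaining proofs are in the appendices.

## II. System Model and Problem Formulation

Write $[N]=\{0,\dots,N-1\}$. Logarithms are binary, and $n\to\infty$ is a scale parameter. A string has *size* $a$ if its length is at most $an+o(n)$ bits.

The files $W_0,\dots,W_{N-1}$ are independent and uniform, and $W_i$ has $\lfloor F_in\rfloor$ bits. Let $\overline W$ denote the library. The server has randomness $\omega$, which takes finitely many values and is independent of $\overline W$.

For each user $k\in[K]$ and demand vector $d\in[N]^K$, a scheme specifies three strings, whose lengths do not depend on $d$:

- a cache $C_k=C_k(\omega,\overline W)$ of size $M_k$;
- a transmission $X_d=X_d(\omega,\overline W)$ of size $R$;
- a key $S_{k,d}=S_{k,d}(\omega)$, seen only by user $k$.

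User $k$ computes an estimate of $W_{d_k}$ from $(d_k,S_{k,d},C_k,X_d)$.

**Definition 1 (Keyed scheme).** A keyed scheme with key sizes $L_k\in[0,\infty]$ satisfies the following.

1. Each $S_{k,d}$ has size $L_k$, where $L_k=\infty$ means that its length is unrestricted.
2. Every user decodes without error.
3. The distribution of $(S_{k,d},C_k,X_d)$ depends on $d$ only through $d_k$.

The keys are *pre-shared* if $\omega=(S_0,\dots,S_{K-1})$ has independent components, $S_{k,d}=S_k$, and $C_k$ depends only on $(S_k,\overline W)$.

Pre-shared keys give the model of [7]. Our new schemes for $N=K=2$ use only such keys. Our converses hold for all keyed schemes, and so allow the server a free private message to each user after the demands are known, provided that it does not depend on the files.

**Definition 2 (Oracle scheme).** Let $\mathcal O$ be a uniformly random function whose addresses and values are strings of length polynomial in $n$. An oracle scheme with $q$ queries satisfies the following.

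1. The randomness $\omega$ includes all of $\mathcal O$, so the server has unrestricted access to the oracle. Keys have length polynomial in $n$.
2. Each decoder is deterministic and makes at most $q$ adaptive queries, on every input and for every oracle. Its error probability tends to zero for every $d$.
3. Let $T_{k,d}$ be the list of the decoder's queries and answers. Whenever $d_k=d'_k$, the total variation distance between the *views* $(S_{k,d},C_k,X_d,T_{k,d})$ and $(S_{k,d'},C_k,X_{d'},T_{k,d'})$ tends to zero.

**Remark 1.** As is usual in black-box lower bounds [12], a curious user has unlimited computing time. Condition 3 does not allow it any queries beyond those of its decoder, which makes a converse stronger.

One query can hash a whole file or generate a whole pad. The range $q=o(n/\log n)$ also includes a constant number of passes over the data in blocks of $\lambda$ bits, when $\lambda/\log n\to\infty$. Polynomially many further queries are free if their addresses are determined by the key and the user's demand, since their answers can be appended to the key.

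## III. Results

### A. Exact Key–Memory–Rate Region for $N=K=2$

**Theorem 1.** *Let $N=K=2$ and $F_0\ge F_1$. A nonnegative tuple $(M_0,M_1,L_0,L_1,R)$ is achievable by keyed schemes if and only if, for $k=0,1$,*

$$
\begin{aligned}
R+2M_k+L_k&\ge F_0+F_1, &&\text{(K1)}\\
2R+2M_k+L_k&\ge 2F_0+F_1, &&\text{(K2)}\\
3R+2M_k+M_{1-k}&\ge 3F_0+2F_1, &&\text{(P)}\\
2R+M_k&\ge F_0+F_1, &&\text{(C1)}\\
R+M_k&\ge F_0, &&\text{(C2)}\\
R+M_0+M_1&\ge F_0+F_1. &&\text{(C3)}
\end{aligned}
$$

*Every such tuple is achievable with pre-shared keys. The user with the smaller cache needs a key of size at most $F_1$, and the other user needs $O(1)$ key bits.*

*Proof:* See Section IV.

For $L_0=L_1=0$, the pairs (K1), (P), (K2) and (C1) are, in this order, (DP1)–(DP8) of [7], and they imply (C2) and (C3).

### B. Exact Region with a Random Oracle

**Theorem 2.** *Let $N=K=2$ and $F_0\ge F_1$. A nonnegative triple $(M_0,M_1,R)$ is achievable by oracle schemes with $q=o(n/\log n)$ if and only if it satisfies (P) and (C1)–(C3).*

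*Achievability needs only one decoder query and pre-shared keys of $O(\sqrt n)$ bits. It has zero error, and the total variation distance is at most $2Q\,2^{-\sqrt n}$ even for a user who makes $Q$ queries of its choice.*

*Proof:* See Section V.

The hypothesis on $q$ cannot be weakened under Definition 2.

**Proposition 1.** *Fix $\varepsilon>0$ and a zero-error non-private scheme of finite length, for any $N$ and $K$. Its file sizes, cache sizes and rate are achievable by oracle schemes with $q\le\varepsilon n/\log n$.*

*Proof:* See Appendix A.

### C. More Files and More Users

Put $\nu=N-1$ and $\kappa=1+K\nu$, and let

$$
\gamma=K+\frac{\nu}{N}\binom K2+\begin{cases}0,&N,K\ge3,\\ 1/N,&\text{otherwise.}\end{cases}
$$

**Theorem 3.** *Let $N,K\ge2$, $F_i=1$ for all $i$, and $M_k=M\le N$ for all $k$. Suppose that $(M,R)$ is achievable by keyed schemes with unrestricted keys, or by oracle schemes with $q=o(n/\log n)$. Then*

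$$
M+NR\ge N,\qquad \kappa R\le \nu+\gamma\,(M+NR-N). \tag{1}
$$

*If $K=2$ and $N\ge3$, then also $3M+NR\ge2N$.*

*Proof:* See Appendix B.

**Corollary 1.** *In both models of Theorem 3, the optimal rate equals the optimal perfectly private rate with negligible keys in the following cases:*

1. *$K=2$, for every $N\ge2$ and every $M$;*
2. *$N,K\ge3$ and $M\ge N\,\dfrac{1+(K-1)\nu+\binom{K-1}2\nu^2}{1+K\nu+\binom K2\nu^2}$.*

*Proof:* For $K=2$ we have $\gamma=3$, and the second bound in (1) reads $3M+(N+1)R\ge2N+1$. For $N\ge3$, every pair satisfying the three bounds of Theorem 3 is achievable with negligible keys [4, Theorem 6]. For $N=2$, use Theorem 1: with equal caches, (C3) implies (K1) and (P) implies (K2).

For $N,K\ge3$, the second bound in (1) is a rearrangement of [5, Eq. (20)]. On the stated interval, the least $R$ satisfying (1) is achievable without keys [5, Theorem 3]. ∎

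## IV. Proof of Theorem 1

### A. Achievability

Assume $M_0\le M_1$ without loss of generality. We first treat two files $A=W_0$ and $B=W_1$ of unit size. We record a scheme as $(m_0,m_1,\ell,r)$, listing the two cache sizes, the size of user 0's key, and the rate.

The following points are achievable with pre-shared keys of one bit per user [7, Section IV-A and Appendix B]. The points $V_2$ and $V_5$ go back to [3].

$$
\begin{aligned}
V_1&=(0,0,0,2), & V_2&=(\tfrac13,\tfrac13,0,\tfrac43), & V_3&=(\tfrac12,1,0,1),\\
V_4&=(1,\tfrac32,0,\tfrac12), & V_5&=(\tfrac43,\tfrac43,0,\tfrac13), & V_6&=(2,2,0,0).
\end{aligned}
$$

Two more points are needed.

#### 1) Scheme at $U_1=(0,\frac12,\frac12,\frac32)$

*Caching.* Split the files into halves, $A=(A_0,A_1)$ and $B=(B_0,B_1)$. The key $S_0$ is a uniform string of the length of one half, and $S_1$ is a uniform bit. User 0 caches nothing, and user 1 caches $A_{S_1}\oplus B_{S_1}$.

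*Delivery.* Let $u=S_1\oplus d_1$. The server sends

$$
X_d=(u,\;B_u,\;A_{1-u},\;E\oplus S_0),\qquad
E=\begin{cases}A_u,&d_0=0,\\ B_{1-u},&d_0=1.\end{cases}
$$

*Decodability.* User 0 receives one half of its file in the clear and the other half as $E$. If $d_1=0$, then $S_1=u$, and user 1 obtains $A_u$ from its cache and $B_u$. If $d_1=1$, then $S_1=1-u$, and user 1 obtains $B_{1-u}$ from its cache and $A_{1-u}$.

*Privacy.* User 0 observes a function of $(d_0,S_0,u,\overline W)$. For either value of $d_1$, the bit $u$ is uniform and independent of $(S_0,\overline W)$. User 1 observes a function of $(d_1,S_1,\overline W)$, together with the independent uniform string $E\oplus S_0$.

#### 2) Scheme at $U_2=(0,2,1,1)$

User 1 caches both files, and the server sends $W_{d_0}\oplus S_0$. The transmission does not depend on $d_1$. To user 1 it is a uniform string independent of the cache.

#### 3) Memory Sharing for Equal Files

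Running schemes on disjoint parts of the files, with independent keys, preserves decodability and privacy. Hence convex combinations of the eight points are achievable.

**Claim 1.** *For unit files, $(m_0,m_1,L_0,r)$ is achievable if $0\le m_0\le m_1$, $r\ge0$, $2r+m_0\ge2$, and*

$$
\begin{aligned}
m_1&\ge\max\{2-r-m_0,\;5-3r-2m_0\},\\
L_0&\ge\max\{0,\;2-r-2m_0,\;3-2r-2m_0\}.
\end{aligned}\tag{2}
$$

*Proof:* If $r+m_0\ge2$, combine $V_1$ and $V_6$. Otherwise, project all points to the $(m_0,r)$-plane. The given point lies in the triangle $V_1U_2V_6$.

In this plane, $V_1,V_2,V_3$ lie in order on the line $r+2m_0=2$, and $U_2,V_4,V_5,V_6$ lie in order on the line $2r+m_0=2$. The triangle is therefore the union of $V_1U_2V_3$, $U_2V_4V_3$ and $V_1V_3V_4V_6$. Cutting the first piece along $U_1V_2$ and the last along $V_2V_5$ gives five polygons.

| Polygon | Cache of user 1 | Key of user 0 |
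|---|---|---|
| $V_1U_1V_2$ | $2-r-m_0$ | $2-r-2m_0$ |
| $U_1U_2V_3V_2$ | $5-3r-2m_0$ | $2-r-2m_0$ |
| $U_2V_4V_3$ | $5-3r-2m_0$ | $3-2r-2m_0$ |
| $V_2V_3V_4V_5$ | $5-3r-2m_0$ | $0$ |
| $V_1V_2V_5V_6$ | $m_0$ | $0$ |

Substitution shows that, at each corner of a polygon, the two affine functions in its row equal the resources used by that corner's scheme. The same then holds for the convex combination of corners that gives $(m_0,r)$. By the hypotheses, these resources are available. ∎

#### 4) Unequal Files

If $F_1=0$, both users cache the same part of $W_0$ and the server sends the rest, which (C2) permits. Otherwise, rescale so that $F_1=1$ and $F_0=1+\delta$.

As in [7], separate a part of size $\delta$ from $W_0$. Both users cache an amount

$$
z=\max\{0,\;\delta-R,\;2+2\delta-2R-M_0\}
$$

of this part, and the server always sends the remainder. We have $z\le\delta$ by $R\ge0$ and (C1).

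Two unit files remain, with resources $m_k=M_k-z$ and $r=R-\delta+z$. The choice of $z$ gives $r\ge0$ and $2r+m_0\ge2$. Since $r+m_k=R+M_k-\delta$, the bounds (C2), (K2) and (P) give

$$
r+m_0\ge1,\qquad 2r+2m_0+L_0\ge3,\qquad 3r+2m_0+m_1\ge5. \tag{3}
$$

To apply Claim 1, it remains to check that

$$
m_0\ge0,\qquad r+2m_0+L_0\ge2,\qquad r+m_0+m_1\ge2. \tag{4}
$$

If $z=0$, these follow from $M_0\ge0$, (K1) and (C3). If $z>0$, then $r=0$ or $2r+m_0=2$.

- If $r=0$, then $m_0\ge2$, and (4) follows.
- If $2r+m_0=2$, the first bound in (3) gives $r\le1$, so $m_0\ge0$. The second then gives $r+2m_0+L_0\ge2$, and the third gives $r+m_0+m_1\ge3$.

This proves achievability. Each of the eight schemes gives user 0 a key of size at most $1=F_1$, and user 1 at most one key bit.

### B. Proof of Converse

In all converse proofs we write

$$
h(\,\cdot\mid\cdot\,)=\tfrac1nH(\,\cdot\mid\cdot\,,\omega),
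$$

and omit additive $o(1)$ terms from relations between normalized quantities. Keys are functions of $\omega$, so decodability gives $h(W_{d_k}\mid C_k,X_d)=0$. Consequently,

$$
h(C_k,X_d\mid W_j)\le M_k+R-F_j\qquad\text{if } d_k=j. \tag{5}
$$

Privacy and decodability also give, as in [3], [4],

$$
(S_{k,d},C_k,X_d,W_j)\sim(S_{k,d'},C_k,X_{d'},W_j)\qquad\text{if } d_k=d'_k=j. \tag{6}
$$

This equality of distributions generally fails after conditioning on $\omega$. The next lemma is a consequence of it that does survive. It says that the two chain-rule terms of (5) may be evaluated under different demand vectors.

**Lemma 1.** *In a keyed scheme, whenever $d_k=d'_k=j$,*

$$
h(C_k\mid X_d,W_j)+h(X_{d'}\mid W_j)\le M_k+R-F_j. \tag{7}
$$

*Proof:* Write $S=S_{k,d}$ and $S'=S_{k,d'}$. Both are functions of $\omega$. Hence $n$ times the left side of (7) is at most

$$
\begin{aligned}
H(C_k\mid X_d,W_j,S)+H(X_{d'}\mid W_j,S')
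&=H(C_k,X_d\mid W_j,S)\\
&=H(C_k,X_d\mid S)-H(W_j).
\end{aligned}
$$

The first equality uses (6). The second uses decodability and the independence of $S$ and $W_j$. ∎

We write demand vectors as strings $d_0d_1$. Put $g(\cdot)=h(\cdot\mid W_0)$ and $\Delta_k=M_k+R-F_0$. By symmetry between the users, it suffices to prove each bound for one value of $k$.

#### 1) Proof of (C1)–(C3)

Given $\omega$, each of $(C_k,X_{00},X_{11})$ and $(C_0,C_1,X_{01})$ determines both files, and $(C_k,X_{00})$ determines $W_0$. Comparing sizes gives the three bounds.

#### 2) Proof of (P)

We follow the entropy chain of [3], [7], with (7) as the only use of privacy. Apply (7) to user 0 with $d=00$ and $d'=01$, and apply (5) twice to user 1. Then

$$
\begin{aligned}
\Delta_0+2\Delta_1
&\ge g(C_0\mid X_{00})+g(X_{01})+g(C_1,X_{00})+g(C_1,X_{10})\\
&\ge g(C_0,C_1)+g(C_1,X_{10})+g(X_{01})\\
&\ge g(C_0,X_{10})+g(C_1)+g(X_{01})\\
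&\ge g(C_0,X_{10})+g(C_1,X_{01})\\
&\ge 2F_1.
\end{aligned}
$$

The second line uses $g(C_0\mid X_{00})\ge g(C_0\mid C_1,X_{00})$, and the third uses submodularity. The last holds because each pair determines $W_1$. This is (P) for $k=1$.

#### 3) Proof of (K1)

By (6) for user 1, $(X_{01},W_1)\sim(X_{11},W_1)$. Under demand $11$, user 0 decodes $W_1$ from the transmission, its cache and its key. Hence

$$
h(W_1\mid X_{01})\le\tfrac1nH(W_1\mid X_{11})\le M_0+L_0 .
$$

It follows that

$$
F_0+F_1\le h(X_{01})+h(W_0\mid X_{01})+h(W_1\mid X_{01})\le R+2M_0+L_0 .
$$

#### 4) Proof of (K2)

By (6) for user 1, $(X_{10},W_0)\sim(X_{00},W_0)$. Since user 0 decodes $W_0$ under demand $00$,

$$
g(X_{10})\le\tfrac1nH(X_{00}\mid W_0)\le\tfrac1nH(X_{00},C_0,S_{0,00})-F_0\le\Delta_0+L_0 .
$$

By (5), $g(C_0)\le\Delta_0$. Therefore $F_1\le g(C_0,X_{10})\le2\Delta_0+L_0$, which is (K2). This completes the proof of Theorem 1. ∎

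## V. Proof of Theorem 2

### A. Achievability

Take the scheme of Theorem 1 for $L_0=L_1=\infty$. Give user 0 a uniform seed of $\lceil\sqrt n\rceil$ bits, and replace its long pad by the oracle's value at the seed. For user 0, privacy remains perfect even given the whole oracle.

For user 1, compare this with the experiment in which the pad is independent of the oracle. That experiment is perfectly private, and in it the seed is independent of everything user 1 sees. The two experiments can be coupled to agree until user 1 queries the seed, which has probability at most $Q2^{-\sqrt n}$. Applying this to both demand vectors gives the stated bound.

### B. Proof of Converse

By Fano's inequality, $h(W_{d_k}\mid C_k,X_d)=0$ and (5) still hold up to $o(1)$. The proofs of (C1)–(C3) and (P) used only these facts and (7). It therefore suffices to prove the following lemma, which holds for all $N$ and $K$.

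**Lemma 2.** *Oracle schemes with $q=o(n/\log n)$ satisfy (7).*

Fix a user $k$ and its demand $j$. Let $G^{\mathcal O}(s,c,x)$ be the decoder's output on key $s$, cache $c\in\{0,1\}^m$ and transmission $x$, where $m\le M_kn+o(n)$. We may assume that the decoder never repeats a query.

Let $J$ be a set of address–value pairs with distinct addresses. Write $\mathcal O_J$ for a random oracle that agrees with $J$ and is uniform elsewhere, and define

$$
\Phi(s,x,w,J)=\sum_{c\in\{0,1\}^m}\Pr\bigl[G^{\mathcal O_J}(s,c,x)=w\bigr].
$$

This is the expected number of caches that decode to $w$. For a view $(s,c,x,T)$ in which the decoder outputs $w$, define

$$
\psi=\max_{J\subseteq T}\ \log\Phi(s,x,w,J).
$$

The statistic $\psi$ is a function of the view. Clearly $\psi\le m$. Also $\psi\ge0$, because for $J=T$ the actual cache contributes 1 to the sum.

In the next two claims, fix any $d$ with $d_k=j$ and drop the subscripts. Let $\widehat W$ be the decoder's output.

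#### 1) A large value of $\psi$ makes the output predictable

**Claim 2.** $H(\widehat W\mid X,\omega)\le m+q-\mathbb E\psi$.

*Proof:* Given $(X,\omega)$, and hence $S$ and $\mathcal O$, consider the following experiment. Draw $c$ uniformly and run the decoder on $(S,c,X)$. At each query, toss a fair coin. On heads answer according to $\mathcal O$, and on tails answer with a fresh uniform value. Let $\pi$ be the distribution of the output.

Let $J$ be any set of pairs that agrees with $\mathcal O$. Fix $c$ and a complete transcript $\theta$ of the decoder on that input. Consider the event that the experiment produces $\theta$, with heads exactly at the queries whose addresses occur in $J$. Given $c$, its probability is $2^{-|\theta|}$ times the probability of $\theta$ under $\mathcal O_J$, where $|\theta|\le q$ is the number of queries.

Summing over $c$ and over the transcripts with output $w$ gives

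$$
\pi(w)\ge2^{-m-q}\,\Phi(S,X,w,J).
$$

Every $J\subseteq T$ agrees with $\mathcal O$, so $-\log\pi(\widehat W)\le m+q-\psi$. Since $\pi$ is determined by $(X,\omega)$, Gibbs' inequality gives $H(\widehat W\mid X,\omega)\le\mathbb E[-\log\pi(\widehat W)]$. ∎

#### 2) A small value of $\psi$ makes the cache predictable

The transmission and the key may be correlated with the oracle. The true number of caches that decode to $\widehat W$ can therefore far exceed its expectation under a fresh oracle. We first reveal the frequently queried addresses. We then spread the cost of the remaining correlation over many independent copies of the cache.

**Claim 3.** $H(C\mid X,\widehat W,\omega)\le\mathbb E\psi+O(1+q\log n)$.

*Proof:* Choose an integer $t\ge m+2$, polynomial in $n$, such that there are at most $2^t$ tuples $y=(s,x,w,J)$ with $|J|\le q$. Put

$$
\eta=t^{-3}(q+1)^{-2},\qquad \Gamma=(X,\widehat W,\omega).
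$$

Let $\mathcal A$ be the set of addresses that the decoder queries. It is a function of $(C,\Gamma)$.

*Step 1: Revealing the frequent addresses.* We build a sequence $\tau$ of addresses in $\mathcal A$, starting from the empty sequence. Suppose that the sequence so far is $\sigma$, and let $E_\sigma$ be the event that the procedure reaches $\sigma$. Call an address $a\notin\sigma$ *frequent* if

$$
\Pr[a\in\mathcal A\mid\Gamma,E_\sigma]\ge\eta .
$$

If $\mathcal A$ contains a frequent address, append the lexicographically first one. Otherwise stop, with $\tau=\sigma$.

At each stage there are at most $q/\eta$ frequent addresses, and $\tau$ has at most $q$ terms. Thus, given $\Gamma$, the sequence $\tau$ takes at most $(1+q/\eta)^q$ values, and

$$
H(\tau\mid\Gamma)\le q\log(1+q/\eta)=O(q\log n). \tag{8}
$$

Let $J_\tau\subseteq T$ consist of the addresses in $\tau$ with their oracle values. Put $Y=(S,X,\widehat W,J_\tau)$.

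*Step 2: Independent copies rarely share another address.* Let $C^{(1)},\dots,C^{(t)}$ be conditionally independent copies of $C$ given $(\Gamma,\tau)$. With the actual $S$, $X$ and $\mathcal O$, each copy decodes to $\widehat W$.

Condition on $\Gamma$, and put $p_\sigma=\Pr[E_\sigma]$ and $s_\sigma=\Pr[\tau=\sigma]$. For every address $a\notin\sigma$,

$$
\Pr[a\in\mathcal A,\ \tau=\sigma]\le\eta\,p_\sigma .
$$

Indeed, if $a$ is frequent at $\sigma$, then the left side is zero. Otherwise the bound follows from the definition.

Given $\tau=\sigma$, two copies therefore query a common address outside $\sigma$ with probability at most $q\eta p_\sigma/s_\sigma$. Averaging over $\sigma$ gives at most

$$
q\eta\sum_\sigma p_\sigma\le q(q+1)\eta,
$$

because the procedure reaches at most $q+1$ sequences. By a union bound over pairs, with probability at least $1-1/t$ the $t$ query sets are pairwise disjoint outside $\tau$.

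*Step 3: Counting disjoint tuples.* For $y=(s,x,w,J)$ and an oracle $o$, let $Z(y,o)$ count the tuples $(c_1,\dots,c_t)$ such that

- $G^o(s,c_i,x)=w$ for every $i$, and
- the $t$ query sets are pairwise disjoint outside the addresses of $J$.

Expand $Z(y,\mathcal O_J)$ as a sum of indicators over tuples of caches and complete transcripts. Transcripts that are disjoint outside $J$ occur independently under $\mathcal O_J$. Factoring their probabilities and then dropping the disjointness condition gives

$$
\mathbb E\,Z(y,\mathcal O_J)\le\Phi(y)^t. \tag{9}
$$

For each fixed $y$, realize $\mathcal O_J$ by overwriting the actual oracle $\mathcal O$ with $J$. For the actual tuple $Y$, this overwriting changes nothing. Writing $\Phi^+=\max\{1,\Phi\}$, we obtain from (9)

$$
\mathbb E\,\frac{1+Z(Y,\mathcal O)}{\Phi^+(Y)^t}
\le1+\sum_y\frac{\mathbb E\,Z(y,\mathcal O_J)}{\Phi^+(y)^t}\le1+2^t .
$$

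Since $J_\tau\subseteq T$ and $\psi\ge0$, we have $\log\Phi^+(Y)\le\psi$. Jensen's inequality now gives

$$
\mathbb E\log\bigl(1+Z(Y,\mathcal O)\bigr)\le t\,\mathbb E\psi+t+1. \tag{10}
$$

*Step 4: The entropy bound.* The pair $(\Gamma,\tau)$ determines the set of tuples counted by $Z(Y,\mathcal O)$. By Step 2, $(C^{(1)},\dots,C^{(t)})$ lies in this set except with probability at most $1/t$. In any case it consists of $tm$ bits. Conditioning on whether it lies in the set, and using (10),

$$
\begin{aligned}
t\,H(C\mid\Gamma,\tau)&=H(C^{(1)},\dots,C^{(t)}\mid\Gamma,\tau)\\
&\le1+\mathbb E\log\bigl(1+Z(Y,\mathcal O)\bigr)+m\\
&\le t\,(\mathbb E\psi+2).
\end{aligned}
$$

Dividing by $t$ and adding (8) proves the claim. ∎

#### 3) Proof of Lemma 2

Let $d_k=d'_k=j$. The statistic $\psi$ is the same function of the view under $d$ and $d'$, and it lies in $[0,m]$. By privacy, its two expectations differ by $o(n)$.

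Add Claim 3 for $d$ to Claim 2 for $d'$. By Fano's inequality, replacing the decoder's output by $W_j$ changes each entropy by $o(n)$. Since $q\log n=o(n)$, we obtain

$$
h(C_k\mid X_d,W_j)+h(W_j\mid X_{d'})\le M_k .
$$

Finally,

$$
h(X_{d'}\mid W_j)=h(X_{d'})+h(W_j\mid X_{d'})-F_j\le R-F_j+h(W_j\mid X_{d'}).
$$

Together these give (7). This proves Lemma 2 and Theorem 2. ∎

## VI. Discussion

The six privacy bounds of [7] have two different causes.

Bounds (DP1), (DP2), (DP5) and (DP6) reflect a shortage of secret bits at the user with the smaller cache, and one long pad removes them. For unit files with $(M_0,M_1)=(0,2)$, the optimal rate is $\max\{1,\,2-L_0\}$. With equal caches these four bounds are redundant, so the effect of keys is invisible in the homogeneous problem of [3].

Bounds (DP3) and (DP4) follow from (7), which neither keys nor $o(n/\log n)$ oracle queries can violate. For unit files and unit caches, the optimal rate stays at $2/3$, against $1/2$ without privacy.

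We have not settled the case in which decoders make an arbitrary polynomial number of queries and privacy must also withstand additional queries. The scheme behind Proposition 1 is not secure in that sense. It does show that a converse for that case must use queries that the decoder does not make. Our bounds also do not apply to schemes whose privacy rests on limiting the users' computing time.

## Appendix A: Proof of Proposition 1

The construction is a version of the one-time truth table of [14].

Repeat the non-private scheme to obtain one of scale $b=\Theta(\log n)$ with $b\ge2\varepsilon^{-1}\log n$. Divide the files into $\lceil n/b\rceil$ blocks, padding the last with zeros. Let $c_{k,i}$ and $x_{d,i}$ be the cache and transmission for block $i$. Let $G_{k,d}$ be the non-private decoder, extended arbitrarily to all inputs. Pad its output with zeros to a common length, which is also the length of the oracle values.

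The server draws independent uniform masks $\alpha_{k,i}$ and $\beta_i$. User $k$ caches $c_{k,i}\oplus\alpha_{k,i}$, and the server sends $x_{d,i}\oplus\beta_i$. The key $S_{k,d}$ lists, for every block $i$ and all strings $c,x$ of the appropriate lengths, the entry

$$
G_{k,d}(c\oplus\alpha_{k,i},\,x\oplus\beta_i)\oplus\mathcal O(k,i,c,x).
$$

The key does not depend on the files, and its length is $n2^{O(b)}$, which is polynomial in $n$. For each block, user $k$ opens the entry indexed by its masked cache and the masked transmission. For large $n$, this takes $\lceil n/b\rceil\le\varepsilon n/\log n$ queries.

For every $d$, the user's cache, its key and the transmission are jointly uniform and independent of the files. The transcript is determined by these strings and $W_{d_k}$. Hence the distribution of the view depends only on $d_k$. ∎

## Appendix B: Proof of Theorem 3

The choice of demand vectors and the recursion are modelled on [5]. The point is to use privacy only through (7), which Lemmas 1 and 2 provide in both models.

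Fix a reference file $j$, and put

$$
g(\cdot)=h(\cdot\mid W_j),\quad \Delta=M+R-1,\quad \rho=M+NR-N,\quad e_k=R-h(W_j\mid C_k).
$$

Note that $\nu-\Delta=\nu R-\rho$. If $d_k=j$, then decodability and the chain rule give

$$
g(C_k,X_d)\le\Delta,\qquad g(X_d\mid C_k)\le e_k,\qquad g(C_k)\le\Delta-e_k. \tag{11}
$$

Moreover, $\sum_jh(W_j\mid C_k)\ge N-M$. Hence the average of $e_k$ over the reference file $j$ is at most $\rho/N$. As $e_k\ge0$ by (11), we get $\rho\ge0$, which is the first bound in (1).

*The recursion.* Let $X_*$ be the transmission when every user requests $j$. Let $Y_k$ collect the $\nu$ transmissions in which user $k$ requests another file and all other users request $j$. Then $g(C_k,Y_k)=\nu$. Put

$$
B_t=(X_*,Y_0,\dots,Y_{t-1}),\qquad \xi=\max_{d:\,d_0=j}g(X_d).
$$

By (11),

$$
g(C_k,B_t)\le\Delta+t\nu e_k\qquad(k\ge t). \tag{12}
$$

By (7) for user 0,

$$
g(B_1)\ge\nu-g(C_0\mid X_*)\ge\xi+\nu-\Delta .
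$$

For $1\le t<K$, we have $g(B_{t+1})-g(B_t)\ge g(Y_t\mid C_t,B_t)=\nu-g(C_t,B_t)$. With (12), induction gives

$$
g(B_t)\ge\xi+t(\nu-\Delta)-\nu\sum_{k<t}k\,e_k\qquad(1\le t\le K). \tag{13}
$$

Let $b=K-1$. Since $\sum_{i\ne j}g(W_i\mid C_b)\ge\nu-g(C_b)$, by (11) there is a file $i\ne j$ with

$$
g(W_i\mid C_b)\ge R-\frac\rho\nu+\frac{e_b}\nu. \tag{14}
$$

*All $N,K\ge2$.* A demand vector with $d_0=j$ and $d_b=i$ shows that $\xi\ge g(W_i\mid C_b)$. Use (13) with $t=K$, together with $g(B_K)\le\nu$ and (14), to get

$$
\nu\ge\kappa R-\Bigl(K+\frac1\nu\Bigr)\rho-\Bigl[\nu\sum_{k<K}k\,e_k-\frac{e_b}\nu\Bigr]. \tag{15}
$$

Every $e_k$ has a nonnegative coefficient in the bracket. The average of the bracket over $j$ is therefore at most $\bigl(\nu\binom K2-\frac1\nu\bigr)\rho/N$. This gives (1) with $\gamma=K+\frac\nu N\binom K2+\frac1N$.

*The case $N,K\ge3$.* Let $a=K-2\ge1$, and put

$$
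D=g(\overline W\mid C_a,C_b)=\nu-g(C_a,C_b).
$$

Submodularity gives $g(C_a,C_b)\le g(C_a,B_a)+g(C_b,B_a)-g(B_a)$. By (12) and (13),

$$
D\ge\xi+K(\nu-\Delta)-\nu-\nu\sum_{k<K}k\,e_k+\nu e_b. \tag{16}
$$

Let user $b$ request $j$ while user $a$ requests a file $l\ne j$. Then (11) gives $g(W_l\mid C_a,C_b)\le e_b$. Hence $D\le\nu e_b$. By the chain rule, some $i'\notin\{i,j\}$ satisfies

$$
g(W_{i'}\mid C_a,C_b,W_i)\ge\frac{D-e_b}{\nu-1}=e_b-\frac{\nu e_b-D}{\nu-1}\ge e_b+D-\nu e_b .
$$

Take a demand vector with $d_0=j$, $d_a=i'$ and $d_b=i$. Decoding first at user $b$ and then at user $a$ gives

$$
\xi\ge g(W_i\mid C_b)+g(W_{i'}\mid C_a,C_b,W_i)\ge g(W_i\mid C_b)+e_b+D-\nu e_b .
$$

Substitute this and (14) into (16). The result is (15) with an additional term $-e_b$ inside the bracket. The coefficient of $e_b$ there is now $\nu(K-1)-1/\nu-1$, which is still positive. Averaging over $j$ therefore lowers $\gamma$ by $1/N$, as required.

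*The case $K=2$, $N\ge3$.* The remaining bound is the non-private bound of Tian [15]. We derive it here for both models. By (11),

$$
\nu=g(C_0,C_1,Y_0)\le2\Delta-e_0-e_1+\nu e_1 .
$$

Average this with the same inequality for the users exchanged, and then over $j$. Since $\nu\ge2$, we obtain $\nu\le2\Delta+(\nu-2)\rho/N$, which rearranges to $3M+NR\ge2N$. ∎
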